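# Limits of Filtering for Multi-Stage Combinatorial Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the `chance-alldifferent` constraint of Cire, Coban and van Hoeve as an $n$-stage problem: the variables are assigned in a given order, and each choice may depend on the weights realized so far. For confidence level 1, a minimum-cost flow decides consistency. We show that for every fixed $\delta\in(0,1/2)$ it is PSPACE-hard to distinguish constraints that can be met with probability $1-\delta$ from those that cannot be met with probability above $\delta$. This holds for independent two-point weights encoded in binary. With weights bounded by a constant depending on $\delta$, the problem remains NP-hard. We also give instances on which every useful policy needs exponentially many different matchings. Large weights are necessary for this: with polynomially bounded integer weights, quasi-polynomially many solutions support a near-optimal policy.

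## 1 Introduction

Plans made under uncertainty are often carried out one step at a time. A dispatcher who assigns jobs to contractors learns what each job has cost, and can use this to keep the remaining jobs within budget. Stochastic constraint programming models such problems by decision stages, and its solutions are policies [18].

Cire, Coban and van Hoeve [2] introduced the `chance-alldifferent` constraint. It asks for distinct values whose total random weight is at most a threshold with probability at least $\alpha$. They prove NP-hardness, treat the constraint as an $n$-stage problem with a policy tree, and filter it by minimum-cost flows. Their tree describes a single matching, because their definition does not let later variables react to earlier weights. In this paper we ask how far the approach extends when they may react, as they do in a general $n$-stage program.

There is reason for optimism. The weights are independent, they interact through a single sum, and a smaller sum is always better. Moreover, one flow computation still decides whether success is possible, and another decides whether it is certain. One might therefore expect a propagator to reject at least those constraints that demand 99% confidence when only 1% is attainable.

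We obtain three results. First, no polynomial-time propagator can do this unless P = PSPACE, even for two-point weights in binary encoding (Theorem 1). With bounded weights, none can do it unless P = NP (Theorem 2). Second, and without any complexity assumption, there are instances with optimum 99% on which reaching 1% takes $2^{\Omega(n)}$ different matchings (Example 1). Third, the length of the weights governs this growth. For integer weights in $[0,U]$, the number of solutions needed to come within $\varepsilon$ of the optimum is at most exponential in a polynomial of $\log(nU)/\varepsilon$ (Theorem 3). All results concern the $n$-stage constraint with a prescribed variable order.

## 2 Multi-Stage Stochastic Problems and Related Work

General stochastic constraint satisfaction is PSPACE-complete [18]. Hnich et al. [10] give filtering algorithms for multi-stage global chance constraints, which operate on an explicit policy tree. Condon et al. [3] proved that approximating stochastic satisfiability is PSPACE-hard. In their setting the random outcomes enter arbitrary clauses.

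The closest hardness results that we know are the following. Papadimitriou et al. [14] show that the optimal policy for online stochastic matching is PSPACE-hard to approximate within some constant factor. There, chance decides which vertices arrive, and a 0.51-approximation exists. Dean et al. [4] prove PSPACE-hardness for stochastic packing with vector-valued sizes. Haase and Kiefer [9] prove that meeting a single budget with a given probability is PSPACE-complete for acyclic Markov decision processes. Their proof concerns the exact problem and rests on very small differences in probability. In our setting chance affects only one sum, never the available moves, and the gap is nearly the whole interval $[0,1]$.

On the positive side, block-adaptive policies yield small near-optimal decision trees for stochastic knapsack and related problems [1, 8, 12]. These results relax the capacity or target. Theorem 3 keeps the threshold exact and permits any set of feasible assignments, but it is only an existence statement.

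Our reduction borrows the polynomials from the proof of IP = PSPACE [15, 16, 17], the merging of claims along a curve [13], and chains of variable and clause gadgets in the style of [7]. Amplifying a gap by nesting copies of a gadget is also a known idea; see for example [5]. The main new difficulty is that a policy can always behave as though its luck had been worse than it was. It therefore cannot be forced to copy random outcomes into its decisions.

## 3 The n-Stage Chance-Alldifferent Constraint

Let $x_1,\dots,x_n$ be variables with finite domains $D(x_i)$. Each *edge* $(x_i,d)$ with $d\in D(x_i)$ has a random integer weight $W_{i,d}$. The weights are independent, and are given by lists of outcomes and rational probabilities in binary.

A *policy* chooses $x_i$ after observing $W_{1,x_1},\dots,W_{i-1,x_{i-1}}$, and always ends with a solution of `alldifferent`. Its *value* for a threshold $t$ is
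$$\Pr\Big(\sum_{i=1}^n W_{i,x_i}\le t\Big).$$
Its *size* is the number of different solutions it can produce. We write OPT for the largest value of a policy, with $\mathrm{OPT}=0$ if there is no solution. The *$n$-stage* `chance-alldifferent` constraint is consistent if $\mathrm{OPT}\ge\alpha$. The constraint of [2] is the restriction to policies of size one.

Our constructions use negative weights for convenience. Adding a constant $C$ to every weight and $nC$ to $t$ removes them.

**Lemma 1.** *We have $\mathrm{OPT}>0$ if and only if some solution has weight at most $t$ when every edge takes its smallest outcome. We have $\mathrm{OPT}=1$ if and only if the same holds for the largest outcomes.*

*Proof.* In each case such a solution, used as a fixed assignment, has the required value. Conversely, take the solution produced on a successful run in the first case, and on the run with all outcomes largest in the second. □

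Both conditions can be tested by a minimum-cost flow. The first is the test in Lemma 2 of [2].

We next introduce a gadget that is used in all our lower bounds. A *round* has an integer parameter $m\ge1$ and a probability $p$. It has values $v_0,\dots,v_m,v'$ and variables $y_1,\dots,y_m,u$, in this order, with
$$D(y_a)=\{v_{a-1},v_a\},\qquad D(u)=\{v_0,v'\}.$$
For the $j$-th round of an instance put $o=(j-1)(m+2)$.

- The edge $(y_a,v_{a-1})$ is *ticket $a$*. With probability $1/m$ it is *lucky* and has weight $-2^{o+a}$. Otherwise its weight is $2^{o+a}$.
- The edge $(u,v')$ is the *coin*. With probability $p$ it is *lucky* and has weight $0$. Otherwise its weight is $2^{o+m+1}$.

The other edges have weight 0, and the threshold is $t=-1$.

Since $y_a=v_a$ forces $y_{a+1}=v_{a+1}$, a solution takes exactly the tickets $1,\dots,a$ for some $a\in\{0,\dots,m\}$. We call $a$ the *stop*. The variables $y_1,\dots,y_m$ then take all of $v_0,\dots,v_m$ except $v_a$. The round is *skipped* if $a=0$ and *played* otherwise. A played round must use the coin. It is *won* if both ticket $a$ and the coin are lucky.

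The nonzero weights are distinct powers of two in absolute value, so the largest one used determines the sign of the sum. Hence a negative sum requires a won round. Conversely, the sum is negative if a round is won and all later rounds contribute 0. The *greedy* rule stops at the first lucky ticket, or at $m$ if there is none. It wins with probability $(1-(1-1/m)^m)p\ge p/2$.

*Example 1.* Fix $\delta\in(0,1/2)$ and let $c=\lceil2\ln(1/\delta)\rceil$. Take $T\ge c$ disjoint rounds with $p=c/T$ and $m=\lceil4c/\delta\rceil$. Playing greedily until a round is won, and skipping the rest at no cost, has value at least $1-e^{-c/2}\ge1-\delta$.

Now regard all weights as drawn in advance. For a fixed solution $M$, let $N_M$ count the played rounds whose last ticket is lucky. Then $\mathbb E\,2^{N_M}\le(1+1/m)^T\le2^{2T/m}$. A coin is independent of everything observed before it. By Jensen's inequality, a policy of size $s$ therefore has value at most
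$$p\,\mathbb E\max_M N_M\le p\Big(\log_2s+\frac{2T}{m}\Big)\le\frac cT\log_2s+\frac\delta2,$$
where $M$ ranges over its solutions. Thus value $\delta$ requires size at least $2^{\delta T/(2c)}=2^{\Omega(n)}$. This is optimal up to the constant in the exponent, as all domains have two values. □

## 4 Hardness of Approximating Consistency

This section proves our main result.

**Theorem 1.** *For every fixed $\delta\in(0,1/2)$, it is PSPACE-hard to distinguish $n$-stage* `chance-alldifferent` *instances with $\mathrm{OPT}\ge1-\delta$ from those with $\mathrm{OPT}\le\delta$. This holds when each weight has at most two outcomes, encoded in binary.*

The policy will act as the prover in an interactive proof, and its own stops will be the verifier's challenges. It may choose any stop, but predictable stops seldom win. Section 4.1 gives a protocol for which a few unpredictable challenges suffice. Sections 4.2 and 4.3 express its verdict by a matching, and Section 4.4 computes the gap.

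### 4.1 A Protocol in Which the Prover Controls Most Challenges

We use the following form of the arithmetization in [15, 16]; see also [17]. A quantified Boolean formula $\Phi$ determines multivariate polynomials $f_0,\dots,f_R$ over any prime field, of total degree at most $L$. The number of variables and the positive integers $R,L$ are polynomially bounded, efficiently computable, and independent of the field. The polynomials have these properties:

- $f_0(\mathbf 0)$ is 1 if $\Phi$ is true and 0 otherwise.
- $f_R$ can be evaluated in polynomial time.
- For $k<R$, $f_k(z)$ can be computed in polynomial time from $z$ and the values of $f_{k+1}$ at two points. These points arise from $z$ by setting a specified coordinate to 0 and to 1.

**Lemma 2.** *For every $T\ge1$ and prime $m>2T$ there is a protocol of $T$ exchanges, each a prover message followed by a challenge in $\{1,\dots,m\}$, whose transcript is checked deterministically in time polynomial in $|\Phi|$ and $m$, such that:*

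*(a) If $\Phi$ is true, some prover strategy is accepted for every sequence of challenges.*

*(b) If $\Phi$ is false, the transcript up to message $j$ determines a set $S_j$ of at most $2TL$ challenges. Every transcript in which challenge $j$ lies outside $S_j$ for at least $R$ indices $j$ is rejected.*

*Proof.* Identify the challenges with the field $\mathbb F_m$. The verifier keeps lists $C_0,\dots,C_R$, where an entry $(z,w)\in C_k$ claims that $f_k(z)=w$. Initially $C_0=\{(\mathbf0,1)\}$ and the other lists are empty. Claims are never deleted.

In each exchange the following happens for all $k<R$ simultaneously. Checking the claims in $C_k$ requires $f_{k+1}$ at a list of at most $2T$ points $z_1,z_2,\dots$. Let $\gamma_k$ be the interpolating curve, of degree less than $2T$, with $\gamma_k(i)=z_i$. If the list is empty, take the zero curve. The prover sends a univariate polynomial $g_k$ of degree at most $2TL$. The verifier checks the claims in $C_k$ using $g_k(i)$ in place of $f_{k+1}(z_i)$. After the challenge $a$, it appends $(\gamma_k(a),g_k(a))$ to $C_{k+1}$. At the end it checks $C_R$ directly, and accepts if no check has failed.

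For (a), the prover sends $g_k=f_{k+1}\circ\gamma_k$.

For (b), let $k$ be the largest index for which $C_k$ contains a false claim at the start of exchange $j$. It is initially 0 and never decreases. If $k=R$ or the check of $C_k$ fails, rejection is certain and we put $S_j=\emptyset$. Otherwise $g_k\ne f_{k+1}\circ\gamma_k$, and we let $S_j$ consist of the at most $2TL$ points where they agree. A challenge outside $S_j$ puts a false claim into $C_{k+1}$. After $R$ such challenges, either a check has failed or $C_R$ contains a false claim. □

Standard circuit encoding turns the verifier into a formula $\Psi$ of polynomial size. Its variables are the $T$ challenges, the message bits, and auxiliary bits. It is a conjunction of clauses, each a disjunction of literals of the form $X\ne a$. A transcript is accepted exactly when the auxiliary bits can be set to satisfy $\Psi$.

### 4.2 Representing the Verifier in the Value Graph

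We build two directed networks that share only their *source* $s$ and have sinks $s_0$ and $s_1$. Each is a series of *bundles*, where a bundle consists of internally disjoint parallel paths.

- Network 0 has a bundle for each variable $X$ of $\Psi$, with one path for each value $a$ of $X$. The path consists of an arc $[X,a]$, followed by an arc $\ell^0$ for each occurrence $\ell$ of the literal $X\ne a$.
- Network 1 has a bundle for each clause. It consists of one arc $\ell^1$ for each literal occurrence $\ell$ in the clause.

A *block* consists of $T$ rounds, one per challenge, and further variables that represent the networks. Its values are the nodes other than $s$, two values $w_e,w'_e$ per arc $e$, and three values $v_0,v',v''$ per round. In the round for challenge $X$, we identify $v_a$ with $w_{[X,a]}$ for $a\ge1$.

The *early* variables of the block are those of its rounds and the following:

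- A *selector* with domain $\{w_{[X,0]},w_{[X,1]}\}$ for each bit $X$.
- A *selector* with domain $\{w_{\ell^0},w_{\ell^1}\}$ for each literal occurrence $\ell$.
- $N_s+T$ *fillers*, where $N_s$ is the number of selectors. Their domain consists of all values $w'_e$ and $v''$ of the block.

The selectors for message $j$ come immediately before round $j$. The other selectors follow the last round, and the fillers come after them.

The *late* variables of the block are the following:

- For each arc $e$ with tail $q$, a variable $z_e$ with domain $\{q,w_e,w'_e\}$.
- For each node $q\ne s$, a variable $z_q$ with domain $\{q\}\cup\{w_e: e\text{ enters }q\}$.
- For each round, a variable $r$ with domain $\{v',v'',s\}$.

The edge $(r,v'')$ has the deterministic weight $2^{o+m+2}$, called the *fee* of the round. All other new edges have weight 0. The nonzero weights are still distinct powers of two in absolute value.

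Suppose there are $N_e$ arcs and $N_q$ nodes other than $s$. Then $N_e=mT+2N_s$, and the number of variables is
$$(m+1)T+N_s+(N_s+T)+N_e+N_q+T=N_q+2N_e+3T.$$
So a block has as many variables as values. Note that $s$ is not one of its values.

An arc $e$ is *open* if no early variable takes $w_e$, and *closed* otherwise. We read an open arc $[X,a]$ as the assignment $X=a$. In particular, the stop of a played round is its challenge. The block is *broken* if one of its networks has no open path from source to sink.

**Lemma 3.** *If a block is not broken, then all its rounds are played and the assignment satisfies $\Psi$. Conversely, if all rounds are played and the assignment satisfies $\Psi$, the literal selectors can be set so that the block is not broken.*

*Proof.* A skipped round closes every path of its bundle. An open path through network 0 must use the path of the assigned value in each bundle. Thus $\ell^0$ is open, and $\ell^1$ is closed, for every false literal $\ell$. An open path through network 1 then exhibits a true literal in each clause. For the converse, open $\ell^1$ exactly when $\ell$ is true. □

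### 4.3 A Tree of Blocks

We may assume that $\delta$ is rational. Put
$$\lambda=\delta/4,\qquad K=\lceil(2/\lambda)\ln(1/\delta)\rceil,\qquad T=KR,$$
and let $m$ be a prime with $2KTL<m\le4KTL$.

The instance is a complete binary tree of blocks, at depths $0,\dots,K-1$. The sinks $s_0,s_1$ of an inner block are the sources of its two children. The source of the root is one additional value. The early variables are ordered block by block, parents before children, and all late variables come last. Rounds are numbered consecutively throughout the instance. At depth $k$ the coins have
$$p=\lambda2^{-k}/T,$$
so the probabilities $p$ of all rounds sum to $K\lambda$. Since $K$ is constant, the construction takes polynomial time.

Every solution leaves exactly one value unused. We call a block *supplied* if one of its variables takes its source.

**Lemma 4.** *(a) If a block other than the root is supplied, then its parent is supplied and its sibling is not.*

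*(b) Fix early choices for an inner block that make it broken. Then one of its children is supplied in no solution that extends these choices.*

*Proof.* A subtree has equally many variables and values. No outside variable can take its values, and the only outside value available to it is the source of its top block. Hence a block is supplied exactly when the unused value lies in its subtree. This proves (a).

For (b), suppose that solutions $M_0,M_1$ extend the choices and that $M_i$ supplies child $i$. In $M_i$ the variables of the block take its source and all its values except $s_i$. Restrict both matchings to the late variables of the block. In their symmetric difference, $s_0$ and $s_1$ are the only vertices of odd degree. It therefore contains a path from $s_0$ to $s_1$, which avoids all values taken by early variables.

In the value graph of the late variables, an arc $e$ from $q$ to $q'$ appears as the path $q,z_e,w_e,z_{q'},q'$. The values $w'_e$ are dead ends, and so is each variable $r$ with its values $v',v''$. Thus $s_0$ and $s_1$ are connected by open arcs when directions are ignored. As the networks meet only at $s$, each sink is connected to $s$ in its own network. But a broken block has a bundle with a closed arc on every path, and these arcs separate $s$ from a sink. This is a contradiction. □

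### 4.4 The Gap

*Proof of Theorem 1.* Suppose first that $\Phi$ is true. In each block the policy sends the messages of Lemma 2(a) and plays greedily. Once a round is won, it skips all later rounds, with $u=v_0$. Blocks whose rounds were all played are kept unbroken by Lemma 3. In the other blocks the remaining selectors are set arbitrarily. The fillers take $w'_e$ for each open arc and $v''$ for each skipped round, which is exactly $N_s+T$ values per block.

The late variables now have the following feasible default assignment:

- $z_q=q$ for each node $q$;
- $z_e=w_e$ if $e$ is open, and $z_e=w'_e$ if it is closed;
- $r=v''$ in a played round, and $r=v'$ in a skipped round.

If no round was won, the policy uses this default. Otherwise the proper ancestors of the winning block are unbroken, so an open path leads from the source of the root to the source of that block. For each arc $e$ from $q$ to $q'$ on this path, set $z_e=q$ and $z_{q'}=w_e$ instead. This frees the source, and the variable $r$ of the won round takes it. That round pays no fee and all later rounds contribute 0, so the sum is negative. The probability that no round is won is at most $\prod(1-p/2)\le e^{-K\lambda/2}\le\delta$.

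Now suppose that $\Phi$ is false, and consider any policy. On a successful run, the weight of largest absolute value is a lucky ticket. Its round is won and pays no fee. Since $u=v'$ in that round, $r$ takes the source. So *success requires a won round in a supplied block.*

For each broken block, mark as *cut* a child given by Lemma 4(b), chosen as a function of the block's early choices. For this purpose give each leaf two imaginary children, and cut the first if the leaf is broken. A block is *live* if neither it nor any of its ancestors is cut. By Lemma 4, supplied blocks are live. Whether a block is live is determined before its first variable is assigned. The cut children of the live broken blocks are roots of disjoint subtrees. Hence on every run
$$\sum_{G\text{ live and broken}}2^{-\mathrm{depth}(G)}\le2.\tag{1}$$

Call a block *doomed* at the start of a round if it has already skipped a round, or if $R$ of its earlier stops were outside their sets $S_j$. By Lemmas 2 and 3, a doomed block ends up broken. We bound the expected number of won rounds in live blocks by distinguishing three cases. In each case we use that a coin is independent of everything observed before it.

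1. *The block is live and doomed at the start of the round.* By (1), the probabilities $p$ of these rounds sum to at most $2\lambda$ on every run. They contribute at most $2\lambda$.
2. *The block is not doomed, and the stop lies in $S_j$.* This set is determined before the tickets of the round are seen. It contains a lucky ticket with probability at most $2TL/m\le1/K$. These rounds contribute at most $K\lambda/K=\lambda$.
3. *The block is not doomed, and the round is played with a stop outside $S_j$.* Each block has at most $R$ such rounds. They contribute at most $K\lambda R/T=\lambda$.

The value of the policy is therefore at most $4\lambda=\delta$. □

**Corollary 1.** *(a) For each fixed rational $\alpha\in(0,1)$, consistency of the $n$-stage constraint is PSPACE-complete.*

*(b) Fix $\delta\in(0,1/3)$. Unless $\mathrm{PSPACE}=\mathrm{MA}$, there is no polynomial bound on the circuit size needed for a policy of value $2\delta$ on instances with $\mathrm{OPT}\ge1-\delta$.*

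*Proof.* For (a), apply Theorem 1 with $\delta<\min\{\alpha,1-\alpha\}$. Membership follows by evaluating the decision tree depth first. For (b), such a bound would let Merlin send a circuit, whose value Arthur estimates by sampling. Runs that violate `alldifferent` count as failures. Any circuit can be repaired at its first choice that has no completion, so none succeeds with probability above OPT. □

The tree of blocks also gives a lower bound for small weights.

**Theorem 2.** *For every $\delta\in(0,1/2)$ there is a constant $U$ such that distinguishing $\mathrm{OPT}\ge1-\delta$ from $\mathrm{OPT}\le\delta$ is NP-hard when each weight has at most two outcomes, both in $\{0,\dots,U\}$.*

*Proof.* Use the same tree with $T=m=1$. Let $\Psi$ be a given 3-CNF formula on the auxiliary bits, with no message bits. If it is satisfiable, the policy above has value at least $1-\delta$. If not, every block is broken, and (1) bounds the value by $2\lambda$. There are $2^K-1$ rounds, so the weights are bounded in terms of $\delta$. □

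Since `alldifferent` is a special case of the cardinality constraint, both theorems also hold for the $n$-stage version of the weighted cardinality constraint mentioned in [2].

## 5 Small Policies for Small Weights

Example 1 and Theorem 1 use weights with many bits. We now show why.

**Theorem 3.** *Let all weights lie in $\{0,\dots,U\}$ with $U\ge1$, let $b=\lceil\log_2(nU)\rceil+1$, and let $\varepsilon\in(0,1/2]$. Then some policy has value at least $\mathrm{OPT}-\varepsilon$ and size at most $2^{(b/\varepsilon)^{O(1)}}$. This remains true if* `alldifferent` *is replaced by any satisfiable constraint on $x_1,\dots,x_n$.*

We will run a good policy on *reported* weights $Z_k$ in place of the actual weights $Y_k$. Call a procedure *admissible* if, given all it has seen, each chosen edge has its prescribed weight distribution. It may use randomness and side information. By backward induction, ordinary policies do at least as well as admissible procedures. This holds for any fixed set of permitted solutions, and for any threshold $t(M)$ that depends on the final solution $M$.

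Put $\beta=\varepsilon/(2b)$ and $\Lambda=4096/\beta^4$. The *scales* are $h=1,2,4,\dots,2^{b-1}$. For an edge $e$ with weight $Y$ and an independent copy $Y'$, define
$$\sigma_h(e)=\mathbb E\min\{1,(Y-Y')^2/h^2\}.$$
We extend $\sigma_h$ additively to sets of edges.

### 5.1 Creating Slack

**Lemma 5.** *Suppose that a policy meets the threshold $t(M)$ with probability $P$, and let $h$ be a scale. Then some policy meets the threshold $t(M)-h\cdot\mathbf 1[\sigma_h(M)\ge\Lambda]$ with probability at least $P-\beta$.*

*Proof.* Let $\gamma=\beta^3/128$ and $\varphi(x)=\min\{1,\max\{0,x/h\}\}$. A step is *active* if the earlier edges have total $\sigma_h$ below $\Lambda$. The active edges have total $\sigma_h$ at most $2\Lambda$, and at least $\Lambda$ if $\sigma_h(M)\ge\Lambda$. At an active step with actual weight $Y$, draw an independent copy $Y'$ and report $Z=Y'$ with probability $\gamma\varphi(Y'-Y)$. In all other cases report $Z=Y$.

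At an active step on edge $e$,
$$\frac{\Pr(Z=z)}{\Pr(Y=z)}=1+\gamma\,\mathbb E[\varphi(z-Y')-\varphi(Y'-z)].$$
By Jensen's inequality the $\chi^2$-divergence, and hence the relative entropy, is at most $\gamma^2\sigma_h(e)$. The chain rule and Pinsker's inequality show that the reported run is within total variation $\gamma\sqrt\Lambda=\beta/2$ of a true run.

Let $G=\sum_k\varphi(Z_k-Y_k)$, so that $\sum_k(Z_k-Y_k)\ge hG$. An active term lies in $[0,1]$ and has conditional mean $\gamma\sigma_h(e)/2$. Thus $G$ minus the sum of these means has mean zero and variance at most $\gamma\Lambda=32/\beta$. If $\sigma_h(M)\ge\Lambda$ and $G<1$, this difference is below $-\gamma\Lambda/4$. By Chebyshev's inequality, that has probability at most $16/(\gamma\Lambda)=\beta/2$. □

Applying Lemma 5 once per scale gives a policy $\pi$ that meets the threshold
$$t-\sum_{h:\ \sigma_h(M)\ge\Lambda}h\tag{2}$$
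with probability at least $\mathrm{OPT}-\varepsilon/2$.

### 5.2 Describing a Run with Few Bits

A step of $\pi$ belongs to *phase $h$* if $h$ is the smallest scale at which the earlier edges have total $\sigma_h$ below $\Lambda$. The largest scale always qualifies. The phases are consecutive, and the edges of phase $h$ have total $\sigma_h$ at most $2\Lambda$.

We use Skorokhod's embedding [6, 11]. Every mean-zero distribution on $[-2\eta,2\eta]$ is the distribution of a Brownian motion at its exit time $\tau$ from an independent random subinterval containing 0, and $\mathbb E\tau$ is its variance. The expected remaining time is always at most $4\eta^2$, so $\mathbb E\tau^2\le8\eta^2\,\mathbb E\tau$.

**Lemma 6.** *Given a history of $\pi$ at which phase $h$ starts, reports for the phase can be defined, using a random seed, such that:*

*(a) They have exactly the distribution of the weights in a true continuation of $\pi$.*

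*(b) An admissible procedure that knows the seed produces them step by step, unless it aborts.*

*(c) With probability at least $1-\beta$, it does not abort, $|\sum_k(Z_k-Y_k)|\le h/2$, and the reports are determined by the history, the seed and a record of $b\,\beta^{-O(1)}$ bits.*

*Proof.* Rescale so that $h=1$. For a sufficiently small absolute constant $c>0$, put
$$\Theta=4\Lambda,\quad\Delta=\frac{c\beta}{\Theta},\quad\eta^2=\frac{\beta\Delta^2}{192\,\Theta},\quad N=\Big\lceil\frac\Theta\Delta\Big\rceil+3,\quad\rho=\frac1{4N}.$$
For each edge $e$ fix a median $\mu$ in the support of its weight $Y$. An outcome is *small* if it is within $\eta$ of $\mu$, and *large* otherwise. Let $\kappa(e)=\Pr(\text{small})\operatorname{Var}(Y\mid\text{small})$. The symmetrization inequality $\Pr(|Y-\mu|\ge x)\le2\Pr(|Y-Y'|\ge x)$ gives $\kappa(e)\le2\sigma_h(e)$ and $\Pr(\text{large})\le2\sigma_h(e)/\eta^2$. So over the phase $\kappa$ sums to at most $\Theta$, and the expected number of large outcomes is at most $\Theta/\eta^2$.

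*Two Brownian motions.* Let $B$ be a Brownian motion. For $j\ge0$ define the time interval $I_j=[j\Delta,(j+1)\Delta]$ and the integer
$$i_j=\big\lfloor\big(B((j+1)\Delta)-B(j\Delta)\big)/\rho\big\rfloor.$$
The seed is independent of $B$. It contains independent Brownian paths of duration $\Delta$: two unconditioned ones, and for each $j\ge0$ and integer $i$, one conditioned to end in $[i\rho,(i+1)\rho)$. Let $\tilde B$ use the unconditioned paths as its increments on $I_0$ and $I_1$, and the path for $(j,i_j)$ on $I_{j+2}$. Then $\tilde B$ is also a Brownian motion. For any time $A$, the seed and $B$ up to time $A$ determine $\tilde B$ up to time $A+\Delta$.

*The coupling.* At step $k$, the policy $\pi$ chooses an edge from the earlier reports. A fresh random draw decides whether its outcome is small or, if not, which large outcome occurs. A large outcome is used for both $Y_k$ and $Z_k$. In the small case, $Y_k$ is the mean of the small outcomes plus an increment embedded in the unused part of $B$. The report $Z_k$ is obtained in the same way from $\tilde B$, with an independent subinterval whose random choice is part of the seed. Let $A_k$ and $\tilde A_k$ be the total times used on $B$ and $\tilde B$.

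The motion $\tilde B$ is independent of the fresh draws and of the random numbers that choose the subintervals. So the strong Markov property gives (a).

The procedure sees the seed, the draws made so far, and $B$ up to time $A_k$. It aborts if $\tilde A_k>A_k+\Delta$. It can detect this, and otherwise it can compute $Z_k$ and the next edge. The strong Markov property of $B$ then gives (b).

*The error.* Subtracting the running sum of $\kappa$ from $\tilde A_k$ gives a martingale of variance at most $8\eta^2\Theta$. The same holds for $A_k$, stopped at an abort. By Doob's maximal inequality, both martingales stay within $\Delta/2$ of zero except with probability $64\eta^2\Theta/\Delta^2=\beta/3$. In that case there is no abort, and the final times satisfy $|A-\tilde A|\le\Delta$ and $A\le\Theta+\Delta/2$.

By the fourth-moment maximal inequality, both motions oscillate by at most $1/24$ on each of $I_0,\dots,I_{N-1}$, except with probability $O(N\Delta^2)=O(\Theta\Delta)\le\beta/3$. By Markov's inequality, there are at most $3\Theta/(\beta\eta^2)$ large outcomes, except with probability $\beta/3$.

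Assume that these three events hold, and let $J=\lfloor A/\Delta\rfloor$. The large outcomes and the means cancel, so
$$\begin{aligned}\sum_k(Z_k-Y_k)=\tilde B(\tilde A)-B(A)={}&\big[\tilde B(\tilde A)-\tilde B((J+2)\Delta)\big]+\tilde B(2\Delta)+\big[B(J\Delta)-B(A)\big]\\&+\big[\tilde B((J+2)\Delta)-\tilde B(2\Delta)-B(J\Delta)\big].\end{aligned}$$
The four terms are at most $3/24$, $2/24$, $1/24$ and $J\rho\le1/4$ in absolute value. These bounds total at most $1/2$.

The record lists $i_0,\dots,i_{N-1}$, each at most $N$ in absolute value, together with the positions and values of the large outcomes. It has $b\,\beta^{-O(1)}$ bits, and with the history and the seed it determines the reports. This proves (c). □

*Proof of Theorem 3.* Apply Lemma 6 to the successive phases, with independent randomness for each scale. The reports have the distribution of a true run of $\pi$. Hence with probability at least $\mathrm{OPT}-\varepsilon/2-b\beta=\mathrm{OPT}-\varepsilon$, they meet (2) and (c) holds in every phase. Call such a run *good*.

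On a good run, the error in phase 1 is an integer of absolute value at most $1/2$, so it is 0. If a phase $h\ge2$ occurs, then $\sigma_{h/2}(M)\ge\Lambda$, and the term $h/2$ in (2) pays for its error. So the actual weight is at most $t$.

Fix seeds for which a good run has conditional probability at least $\mathrm{OPT}-\varepsilon$. Let $\mathcal M$ be the set of solutions produced by good runs. Each is determined by at most $b$ records, so $|\mathcal M|\le2^{(b/\varepsilon)^{O(1)}}$. If $\mathcal M$ is empty, then $\mathrm{OPT}\le\varepsilon$ and any single solution suffices. Otherwise, whenever the procedure would abort or make a choice with no completion in $\mathcal M$, let it finish with a member of $\mathcal M$ instead. Good runs are unaffected. The resulting procedure is admissible, so an ordinary policy restricted to $\mathcal M$ does at least as well. □

**Corollary 2.** *For fixed $\delta\in(0,1/2)$ and polynomially bounded integer weights, distinguishing $\mathrm{OPT}\ge1-\delta$ from $\mathrm{OPT}\le\delta$ is in nondeterministic quasi-polynomial time.*

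*Proof.* Guess the set $\mathcal M$ for some fixed $\varepsilon<1-2\delta$, and check that its members are solutions. Compute the best value of a policy restricted to $\mathcal M$ by dynamic programming over prefixes and accumulated weights. Accept if it exceeds $\delta$. □

Thus Theorem 1 does not extend to polynomially bounded weights, unless PSPACE lies in nondeterministic quasi-polynomial time. In the other direction, Example 1 has $b=\Theta(n)$, so the bound of Theorem 3 cannot be improved to $2^{o(b)}$.

## 6 Conclusion and Future Work

For the $n$-stage `chance-alldifferent` constraint, minimum-cost flows recognize impossibility and certainty. We have shown that separating near-impossibility from near-certainty is PSPACE-hard, and NP-hard for bounded weights. Extensions of flow-based filtering to adaptive policies must therefore restrict the instances or give up such worst-case guarantees. We have also shown that the logarithm of the number of solutions a near-optimal policy needs is, in the worst case, polynomially related to $\log(nU)$.

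Two questions remain open. We do not know whether policies of polynomial size suffice for polynomially bounded weights, which would make the problem of Theorem 2 NP-complete. Our reduction also relies on the prescribed order of the stages, and does not cover policies that choose which variable to assign next.
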